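\documentclass[10pt,a4paper]{article}
\usepackage[hmargin=2cm,vmargin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\RL}{\operatorname{RL}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\ph}{\varphi}

\begin{document}
\title{Which order makes a union of intervals hardest to learn?\\
Exact lower bounds for randomised learners at every horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daga and Ramu determined the optimal deterministic mistake bound for unions of intervals. For randomised learners they conjectured that a greedy adversary is optimal for one interval, and they left unions open. We show that their greedy rule, read as a fixed order of the domain, is a worst case in a much stronger sense. For every switch budget and every version space, the length of a random branch of its mistake tree dominates that of every shattered tree in the increasing concave order. One order, which depends neither on the labels nor on the number of intervals, is therefore hardest for deterministic learners, for randomised learners at every horizon, and for every exponential moment of the number of mistakes. We compute all these minimax values exactly. In particular we prove the conjecture and obtain a closed form for the randomised Littlestone dimension of unions of $j$ intervals on $m$ points. For $m\ge4j$ it exceeds half the deterministic dimension by $j/2-O(\sqrt j)$. We also answer a second question of Daga and Ramu in the negative: for almost all sizes at which the natural interval learner is not worst-case optimal, every worst-case optimal learner does worse than it on random streams.
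\end{abstract}

\noindent\textbf{Keywords:} Online learning; Randomised Littlestone dimension; Lower bounds; Unions of intervals; Increasing concave order

\section{Introduction}

A rule that accepts a measurement when it falls in one of a few bands is a union of intervals on an ordered domain. The cost of learning such a rule online depends on the order in which the points arrive. One would expect the worst order to depend on the number of bands, on the number of rounds and on whether the learner may toss coins. We show that a single order serves in all these cases.

Against deterministic learners, the adversary wants a shattered tree whose \emph{shortest} branch is long. This gives the Littlestone dimension $\Ldim$ \cite{L}. Against randomised learners it wants a tree whose \emph{random} branch is long on average, which gives the randomised Littlestone dimension $\RL$ \cite{FHMM}. Daga and Ramu \cite{DR} computed $\Ldim$ for unions of $j$ intervals. For $j=1$ they also bounded $\RL$ to within $0.64$ and conjectured that their lower bound is exact. Their open problems (3) and (4) concern two ways of improving on their deterministic learner: by randomising, and by doing better on random streams at no cost in the worst case. We find the exact limit of the first and an obstruction to the second.

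\paragraph{Notation.} We follow \cite{DR}. Let $\lg=\log_2$, and for real $y\ge1$ put
\[
\lambda(y)=\lfloor\lg y\rfloor,\qquad \tl(y)=\lambda(y)+y/2^{\lambda(y)}-1 .
\]
For $k,x\ge1$ let $\kappa=k\bmod2$. The class $F_k(x)$ consists of the binary sequences $f(0),\dots,f(x)$ with $f(0)=0$, $f(x)=\kappa$ and at most $k$ \emph{switches}, that is, indices $i$ with $f(i)\ne f(i+1)$. Its domain is $\{1,\dots,x-1\}$. Unions of at most $j$ intervals on $m$ points form the class $U_j(m)=F_{2j}(m+1)$, and $\Int_m=U_1(m)$.

A full binary tree with domain points at its internal nodes is \emph{shattered} by a class if the labels along each branch agree with some member of the class. Branches may have different lengths. We write $D(\mathcal T)$ for the length of the branch of $\mathcal T$ chosen by fair coins.

\paragraph{The greedy order.} A \emph{position} is a labelling of some of the points, including $0$ and $x$, that extends to a member of $F_k(x)$. We denote a position and its version space by the same letter $V$. Consecutive labelled points bound a \emph{gap}, whose \emph{measure} is their distance. A query inside a gap of measure $p$ makes a \emph{cut} $p=u+v$. The \emph{standard cut} of $p\ge2$ is
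\[
p=P+(p-P),\qquad P\text{ a power of two with }p/3\le P\le2p/3 .
\]
As an unordered pair it is unique. The \emph{greedy order} repeatedly makes the standard cut of a largest gap, breaking ties from the left. This is the rule that \cite{DR} proposed for $k=2$ along the branch of negative labels. It uses neither $k$ nor the labels. The \emph{greedy tree} of $V$ queries the points in this order and skips those whose label is forced. Let $D^*(V)$ be the length of its random branch.

\paragraph{Main results.}

\begin{theorem}\label{thm:main}
Let $k,x\ge1$, let $V$ be any position of $F_k(x)$, and let $\mathcal T$ be any tree shattered by $V$. Then for every nondecreasing concave $\ph:\N\to\mathbb R$,
\[
\E\,\ph(D(\mathcal T))\le\E\,\ph(D^*(V)).
\]
\end{theorem}

The case $k=2$, $\ph(d)=d$ is the conjecture of \cite[Section 9]{DR}, in its full form for all positions. Other choices of $\ph$ solve other games.

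\begin{corollary}\label{cor:games}
Let $H=F_k(x)$ and $D=D^*(H)$, and let $M$ be the number of mistakes on a realisable sequence.
\begin{enumerate}[label=(\alph*)]
\item $\Ldim(H)$ is the smallest value that $D$ takes.
\item The best bound on $\E M$ that a randomised learner can guarantee over $T$ rounds is $\frac12\E\min(T,D)$, for every $T\le\infty$.
\item For $\eta>0$, the best bound on $\E e^{\eta M}$ that a randomised learner can guarantee is $1/\E\bigl[(2/(1+e^\eta))^{D}\bigr]$.
\end{enumerate}
The lower bounds in (a), in (b) with $T=\infty$, and in (c) hold even if the learner is told in advance that the domain will arrive in the greedy order.
\end{corollary}

Proposition~\ref{prop:law} gives the law of $D$ explicitly. Its mean has a short form. Let $K_n$ be a $\mathrm{Bin}(n,\frac12)$ variable conditioned to have the parity of $k$. Put $g_k(n)=\E\min(k,K_n)$ for integers $n\ge1$, and interpolate linearly.

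\begin{theorem}\label{thm:rl}
For all $k,x\ge1$,
\[
2\RL(F_k(x))=\kappa\,\tl(x)+\sum_{t=0}^{\lambda(x)}\bigl(g_k(x/2^t)-\kappa\bigr).
\]
In particular, $\RL(U_j(m))=\frac12\sum_{t=0}^{\lambda(m+1)}g_{2j}\bigl((m+1)/2^t\bigr)$.
\end{theorem}

\begin{corollary}\label{cor:asym}
For $x=m+1\ge2j$, define $\varepsilon$ by
\[
\RL(U_j(m))=j\,\tl(x/j)-\tfrac12-\varepsilon .
\]
Then $0\le\varepsilon=O(\sqrt j)$. If $\lg(x/j)$ stays a fixed distance from the integers, $\varepsilon$ is exponentially small in $j$. If $x/j\ge4$ is a power of two, $\varepsilon\sim\sqrt{j/(8\pi)}$ as $j\to\infty$. These estimates are uniform in $x$. For $m\ge4j$,
\[
\Bigl|\RL(U_j(m))+\varepsilon-\tfrac12\bigl(\Ldim(U_j(m))+j\bigr)\Bigr|\le\tfrac14 .
\]
\end{corollary}

Randomisation thus falls short of halving the mistake bound by about half a mistake per interval. At $m=4j$ it lowers the bound only from $3j$ to $2j-O(\sqrt j)$.

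\paragraph{Random streams.} The \emph{natural learner} for $\Int_m$ predicts $0$ until it has seen a positive example and then follows the majority of the version space. By \cite{DR}, its worst case is $\Ldim(\Int_m)+1$ when
\begin{equation}\label{eq:bad}
m+1=b\,2^s+a,\qquad b\in\{2,3\},\quad s\ge1,\quad 0\le a<2^{s-1},
\end{equation}
and is $\Ldim(\Int_m)$ otherwise. A \emph{random stream} presents a uniformly random target in a uniformly random order. Problem (4) of \cite{DR} asks, for each size \eqref{eq:bad}, for a worst-case optimal learner that does as well as the natural learner on random streams.

\begin{theorem}\label{thm:avg}
Suppose \eqref{eq:bad} holds with $a\ge7(m+1)^{2/3}$. Then every deterministic learner with mistake bound $\Ldim(\Int_m)$ makes strictly more expected mistakes on a random stream than the natural learner. This covers all but $O(n^{2/3})$ of the $\Theta(n)$ sizes $m\le n$ of the form \eqref{eq:bad}.
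\end{theorem}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} collects basic facts. The proof of Theorem~\ref{thm:main} starts from the observation that two queries can be swapped at no cost when all four answers are possible (Section~\ref{sec:exchange}). Such swaps leave one case, in which a single interval remains to be found. Section~\ref{sec:cut} proves the inequality needed there, and Section~\ref{sec:general} completes the induction. Sections~\ref{sec:random} and~\ref{sec:det} prove the other results, Section~\ref{sec:checks} compares them with known values, and Section~\ref{sec:end} concludes.

\section{Related work}\label{sec:related}

Table~\ref{tab:work} lists the closest results.

\begin{table}[ht]
\centering\small
\caption{Earlier results and what remained open.}\label{tab:work}
\begin{tabularx}{\textwidth}{|l|X|X|}
\hline
\textbf{Work}&\textbf{Finding}&\textbf{What remained}\\\hline
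Maass and Tur\'an \cite{MT}&Exact deterministic bound for thresholds&More than one switch\\\hline
Cesa-Bianchi et al.\ \cite{CGV}&Labelled trees, up to constant factors&Exact values\\\hline
Filmus et al.\ \cite{FHMM}&Randomised bounds as maxima over trees&The maximising trees for these classes\\\hline
Daga and Ramu \cite{DR}&$\Ldim(F_k(x))$ for all $k$; $\RL$ for $k=1$, and within $0.64$ for $k=2$&Exact $\RL$ for $k\ge2$; bounded horizons\\\hline
\textbf{This work}&\textbf{One optimal order for all $k$ and all nondecreasing concave $\ph$}&Section~\ref{sec:open}\\\hline
\end{tabularx}
\end{table}

\subsection{Intervals and labelled paths}
We take from \cite{DR} the description of version spaces by gaps of two types, the cutting game and the greedy rule. That paper proves the lower bound in Theorem~\ref{thm:rl} for $k=2$, and checks equality by computer for $m\le70$. Lemma~\ref{lem:levels} below extends its level counts from integer to real levels. Sequences with few switches are also labellings of a path with a small cut. For graph labellings, Herbster, Lever and Pontil \cite{HLP} obtain logarithmic mistake bounds by embedding the graph in a path, and \cite{CGV} determines the optimum on trees up to constant factors.

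\subsection{Randomised and transductive learners}
Filmus, Hanneke, Mehalel and Moran \cite{FHMM} characterise the randomised optimum with and without a horizon (Fact~\ref{fact:fhmm}). For general classes they place the $T$-round value within $O(1+\sqrt{\RL\log\RL})$ of $\min(T/2,\RL)$. Our learner in Corollary~\ref{cor:games}(c) is a multiplicative version of theirs. Announcing the order gives the transductive model of \cite{BKM}, where the mistake bound of a general class can drop to the order of $\sqrt{\Ldim}$ \cite{CHMS}. For $F_k(x)$ it does not drop at all.

\subsection{The power-of-two rule}
The standard cut is the balanced power-of-two rule from the analysis of mergesort \cite{CHC}. It generates the Huffman tree for equal weights, which Glassey and Karp \cite{GK} showed to be extremal for concave costs of the internal weights. Our objective is different: it concerns the branches of a mistake tree, in which all gaps draw on one switch budget. Swapping adjacent decisions is a familiar technique from scheduling.

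\subsection{Research gaps and contributions}
To our knowledge, no exact formula for $\RL(F_k(x))$ had been proved for any $k\ge2$, and the deterministic and randomised games had been treated with different adversaries. Theorem~\ref{thm:main} solves both, and all bounded horizons, with one adversary.

\section{Preliminaries}\label{sec:prelim}

\begin{fact}[\cite{L,FHMM}]\label{fact:fhmm}
For a finite nonempty class, the optimal deterministic mistake bound $\Ldim$ is the largest depth of a shattered complete tree. The optimal expected number of mistakes of a randomised learner in $T\le\infty$ rounds is $\frac12\max\E D(\mathcal T)$, taken over shattered trees of depth at most $T$. For $T=\infty$ this value is $\RL$.
\end{fact}

\begin{fact}[{\cite[Corollary 5]{DR}}]\label{fact:dr}
$\Ldim(U_j(m))=\max\{d:Q_{2j}(d)\le m+1\}$ for an increasing sequence $Q_{2j}$ with $Q_{2j}(3j+2jt+i)=(4j+2i+1)2^t$ whenever $t\ge0$ and $0\le i<2j$.
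\end{fact}

The function $\tl$ is increasing and concave, is linear between consecutive powers of two, and satisfies $\tl(2y)=\tl(y)+1$. It equals $y/2$ on $[2,4]$, so $2\tl(y)\le y$ for all $y\ge1$. If $2^t\le p\le2^{t+1}$, both parts of the standard cut of $p$ lie in $[2^{t-1},2^t]$. Hence every cut $p=u+v$ satisfies
\begin{equation}\label{eq:cut}
\tl(u)+\tl(v)\le2\tl(p)-2,\quad\text{with equality for the standard cut.}
\end{equation}

A gap has type $A$ if its end labels differ and type $B$ otherwise. The \emph{spare budget} $r=k-\#\{A\text{ gaps}\}$ is even and nonnegative. The two answers to a cut $u+v$ act as follows.
\begin{itemize}[leftmargin=*]
\item In an $A$ gap, one answer gives the parts $(u,v)$ the types $(A,B)$ and the other gives $(B,A)$. Both keep $r$.
\item In a $B$ gap, one answer gives $(B,B)$ and keeps $r$. The other gives $(A,A)$, lowers $r$ by $2$, and is possible only if $r\ge2$.
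\end{itemize}
Call a point \emph{open} if both answers are possible. If $r\ge2$, all unlabelled points are open. If $r=0$, only those in $A$ gaps are.

Throughout, $\ph$ is nondecreasing and concave on $\N$ and is extended linearly between integers. Put $\ph^+(d)=\ph(d+1)$. Let $W(V,\ph)$ be the maximum of $\E\ph(D(\mathcal T))$ over trees shattered by $V$. Write $V_z^b$ for $V$ with the label $b$ added at $z$. If no point is open, then $W(V,\ph)=\ph(0)$. Otherwise
\[
W(V,\ph)=\max_{z\text{ open}}W(V,\ph;z),\qquad
W(V,\ph;z)=\tfrac12W(V_z^0,\ph^+)+\tfrac12W(V_z^1,\ph^+).
\]
By induction, $W(V,\ph)$ depends on $V$ only through $r$ and the types and measures of the gaps. Mirror-image points of a gap therefore have the same value, and we identify a point with its gap and its unordered cut.

\section{From shattered trees to exchanges of queries}\label{sec:exchange}

For open points of $V$, write $z\preceq z'$ if $W(V,\ph;z)\le W(V,\ph;z')$ for all $\ph$. Call an open point $z'$ \emph{dominant} if $z\preceq z'$ for every open $z$. We must show that every query of the greedy tree is dominant.

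\begin{lemma}[Exchange]\label{lem:swap}
If $z$ is open in $V$ and $z'$ is dominant in both $V_z^0$ and $V_z^1$, then $z'$ is open in $V$ and $z\preceq z'$.
\end{lemma}
\begin{proof}
All four labellings of $(z,z')$ are possible. By dominance, $W(V,\ph;z)$ is the average of $W(\cdot,\ph^{++})$ over the four resulting positions. Querying $z'$ and then $z$ achieves the same average.
\end{proof}

Consider a cut $\ell=u+v$ with $u\le v$ and $v\ge2$, and let $v=v_1+v_2$ be standard. The points that make this standard cut of $v$ would, if queried first, cut $\ell$ as $\{v_1,\ell-v_1\}$ or $\{v_2,\ell-v_2\}$. We call these two cuts the \emph{slides} of $\{u,v\}$.

\begin{lemma}[Slides]\label{lem:slide}
At most two slides turn any cut of $\ell$ into the standard cut.
\end{lemma}
\begin{proof}
If $v=1$, the cut is already standard. Otherwise the standard cut of $v$ has a part $P$ that is a power of two with $\ell/6\le v/3\le P<2\ell/3$. Slide to $\{P,\ell-P\}$. This is standard if $P\ge\ell/3$.

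If not, then $3P<\ell\le6P$ and the standard cut of $\ell$ is $\{2P,\ell-2P\}$. The larger part $\ell-P$ has standard cut $\{P,\ell-2P\}$ when $\ell\le4P$, and $\{2P,\ell-3P\}$ otherwise. In both cases $\{2P,\ell-2P\}$ is a slide.
\end{proof}

Let $D_p$ be the random variable on $\{\lambda(p),\lambda(p)+1\}$ with mean $\tl(p)$. In sums, such variables are independent.

\begin{lemma}[Exhausted budget]\label{lem:zero}
Suppose $r=0$ and the $A$ gaps have measures $a_1,\dots,a_k$. Then
\[
W(V,\ph)=\E\ph(D_{a_1}+\dots+D_{a_k}),
\]
and the standard cut of any $A$ gap is dominant. Moreover, $D^*(V)$ has the law of $D_{a_1}+\dots+D_{a_k}$.
\end{lemma}
\begin{proof}
Induct on $\sum a_i$. If all $a_i=1$, no point is open and the sum is $0$. Otherwise consider a cut $a_1=u+v$, say. By induction its value is $\E\ph(Y+Z)$, where $Y=\sum_{i>1}D_{a_i}$ and $Z$ is an independent equal mixture of $1+D_u$ and $1+D_v$. By \eqref{eq:cut}, $\E Z\le\tl(a_1)$. Jensen's inequality and the linearity of $\ph$ between integers give
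\[
\E\ph(Y+Z)\le\E\ph(Y+\tl(a_1))=\E\ph(Y+D_{a_1}).
\]
For the standard cut, $Z$ takes values in $\{\lambda(a_1),\lambda(a_1)+1\}$ and has mean $\tl(a_1)$, so it has the law of $D_{a_1}$. This proves all three claims.
\end{proof}

\section{Solving the cutting game}\label{sec:cut}

When $r=2$, two points in different $B$ gaps admit only three labellings, so they cannot be exchanged. This section proves a substitute for the exchange.

Apply standard cuts to a piece of measure $p$ until all parts equal $1$. For $\theta\ge0$ let $c_p(\theta)$ count the pieces $q$ that occur, including $p$ itself, with $\tl(q)>\theta$. Write $\langle y\rangle$ for the fractional part of $y$.

\begin{lemma}[Level counts]\label{lem:levels}
For an integer $t\ge0$ and $0\le\xi<1$,
\[
c_p(t+\xi)=\max\bigl(0,\lceil p/2^t-\xi\rceil-1\bigr).
\]
If $p\ge2^t$, this equals $\lfloor p/2^t\rfloor-1+\mathbf 1[\xi<\langle p/2^t\rangle]$. Moreover, $\int_0^\infty c_p=2p-2-\tl(p)$.
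\end{lemma}
\begin{proof}
A piece $q$ is counted exactly when $q>2^t(1+\xi)$. If $p\le2^{t+1}$, only $p$ itself can be counted, and the formula holds. If $p>2^{t+1}$, both parts are at least $2^t$, and the power of two $P$ is a multiple of $2^t$. Induction on $p$ gives
\[
c_p(t+\xi)=1+(P/2^t-1)+\bigl(\lceil(p-P)/2^t-\xi\rceil-1\bigr)=\lceil p/2^t-\xi\rceil-1.
\]
The integral is $\sum_{t=0}^{\lambda(p)}(p/2^t-1)=2p-2-\tl(p)$.
\end{proof}

For a multiset $S$ of measures, let $p_1\ge\dots\ge p_n$ be the pieces that the greedy order cuts, where $n=\sum_{p\in S}(p-1)$. With $c_S=\sum_{p\in S}c_p$, we have $\tl(p_i)>\theta$ exactly when $i\le c_S(\theta)$. Define
\[
G(S,\ph)=\sum_{i=1}^n2^{-i}\ph\bigl(i-2+2\tl(p_i)\bigr)+2^{-n}\ph(n).
\]

\begin{proposition}\label{prop:key}
Let $S'$ arise from $S$ by a cut $\ell=u+v$ with $u\le v$. If some member of $S$ other than the one cut has measure at least $v$, then
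\[
\tfrac12\ph\bigl(1+\tl(u)+\tl(v)\bigr)+\tfrac12G(S',\ph^+)\le G(S,\ph).
\]
\end{proposition}
\begin{proof}
The slopes $\sigma(i)=\ph(i+1)-\ph(i)$ are nonnegative and nonincreasing. Put
\[
\Lambda=\tl(\ell),\qquad \delta=2\Lambda-2-\tl(u)-\tl(v)\ge0,\qquad \sigma_*=\sigma(\lfloor2\Lambda\rfloor-1).
\]
We show that the cut loses at least $\delta\sigma_*/2$ at once and recovers at most $\delta\sigma_*/4$ later.

\emph{Step 1: an integral over levels.} For $i\ge1$ and $\theta\ge1$ let
\[
\omega_i(\theta)=2^{1-i}\sigma(i-2+\lfloor2\theta\rfloor).
\]
This is nonincreasing in $i$, and $\int_1^{h}\omega_i=2^{-i}\bigl(\ph(i-2+2h)-\ph(i)\bigr)$. With $G_0=\sum_{i=1}^n2^{-i}\ph(i)+2^{-n}\ph(n)$, the right side of the claim is
\[
G_0+\int_1^\infty\sum_{i=1}^{c_S(\theta)}\omega_i(\theta)\,d\theta,
\]
and the left side is
\[
G_0+\tfrac12\bigl(\ph(2\Lambda-1-\delta)-\ph(1)\bigr)+\int_1^\infty\sum_{i=2}^{c_{S'}(\theta)+1}\omega_i(\theta)\,d\theta .
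\]
For $\theta\ge\Lambda$ we have $c_{S'}=c_S$, so there the integrand of the left side is at most that of the right side. On $[1,\Lambda)$ we add and subtract $\omega_1$, whose integral is $\frac12(\ph(2\Lambda-1)-\ph(1))$. The left side minus the right side is then at most
\begin{equation}\label{eq:diff}
-\tfrac12\bigl(\ph(2\Lambda-1)-\ph(2\Lambda-1-\delta)\bigr)+\int_1^\Lambda J
\ \le\ -\tfrac12\delta\sigma_*+\int_1^\Lambda J,
\end{equation}
where
\[
J=\sum_{i=1}^{c_S+d}\omega_i-\sum_{i=1}^{c_S}\omega_i,\qquad d=c_u+c_v+1-c_\ell .
\]
By Lemma~\ref{lem:levels}, $\int_0^\Lambda d=\delta$. Let $s=\lambda(u)$. Since $\ell\ge2u$, we have $\Lambda\ge s+1$.

\emph{Step 2: levels $t\le s$.} Let $\alpha\le\beta$ be the fractional parts of $u/2^t$ and $v/2^t$, in increasing order. Since $u,v\ge2^t$, Lemma~\ref{lem:levels} gives
\[
d(t+\xi)=\begin{cases}
+1,&\max(0,\alpha+\beta-1)\le\xi<\alpha,\\
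-1,&\beta\le\xi<\min(1,\alpha+\beta),\\
0,&\text{otherwise.}
\end{cases}
\]
The two intervals have equal length, so $\int_t^{t+1}d=0$.

Now let $t\ge1$, and take $\theta,\theta'\in[t,t+1)$ with $d(\theta)=1$ and $d(\theta')=-1$. Then $J(\theta)=\omega_i(\theta)$ and $J(\theta')=-\omega_{i'}(\theta')$, where $i=c_S(\theta)+1$ and $i'=c_S(\theta')$. As $\theta<\theta'$, we have $i'\le i-1$. Also $\lfloor2\theta'\rfloor\le\lfloor2\theta\rfloor+1$. Hence $\omega_{i'}(\theta')\ge\omega_i(\theta)$, and so $\int_t^{t+1}J\le0$.

\emph{Step 3: the range $s+1\le\theta<\Lambda$.} Let $t=\lfloor\theta\rfloor$. Here $u<2^t$, so $c_u=0$ and $c_v\le c_\ell\le c_v+1$. Thus $d\in\{0,1\}$. By Step 2, the part of this range where $d=1$ has length exactly $\delta$.

On that part, $c_v=c_\ell\ge1$. The other member $q\ge v$ of $S$ has $c_q\ge c_v\ge1$, so $c_S\ge c_\ell+1\ge2$. Therefore
\[
J=\omega_{c_S+1}\le\tfrac14\sigma(c_\ell+2t).
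\]
With $y=\ell/2^t$, the bound $2\tl(y)\le y$ gives
\[
c_\ell+2t\ge\lfloor y\rfloor-1+2t\ge\lfloor2\tl(y)\rfloor-1+2t=\lfloor2\Lambda\rfloor-1 .
\]
So $J\le\sigma_*/4$ where $d=1$, and $J=0$ where $d=0$. Together with Step 2, this bounds \eqref{eq:diff} by $-\delta\sigma_*/4\le0$.
\end{proof}

\section{Arbitrary switch budgets}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove two claims together, by induction on the number of unlabelled points. They concern gaps of measure at least $2$.
\begin{enumerate}[label=(\roman*)]
\item The standard cut of any $A$ gap is dominant.
\item If $r\ge2$, the standard cut of any largest gap is dominant.
\end{enumerate}
Every query of the greedy tree is of one of these kinds, so the theorem follows. Lemma~\ref{lem:zero} covers $r=0$. Let $r\ge2$, let $\gamma$ be the gap in question, and let $z^*$ be its standard cut.

\emph{Case 1: $\gamma$ has type $A$, or $r\ge4$ and $\gamma$ is a largest gap.} If an open point $z$ lies outside $\gamma$, then $z^*$ is dominant in both branches of $z$, by (i) or (ii) respectively. Lemma~\ref{lem:swap} gives $z\preceq z^*$.

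Let $z$ be a nonstandard cut of $\gamma$, with parts $u\le v$. Then $v\ge2$. Both branches of $z$ have spare budget at least $2$, and they have the same gaps up to type. By (ii) and Lemma~\ref{lem:swap}, $z\preceq z'$ whenever $z'$ is a standard cut of a largest of these gaps. If such a gap lies outside $\gamma$, then $z\preceq z'\preceq z^*$ by the previous paragraph. Otherwise $v$ is a largest gap. We have shown:
\begin{equation}\label{eq:alt}
\text{each nonstandard cut $z$ of $\gamma$ has $z\preceq z^*$, or has $z\preceq z'$ for both its slides $z'$.}
\end{equation}
Following the slides of Lemma~\ref{lem:slide} now gives $z\preceq z^*$.

\emph{Case 2: $r=2$, $\gamma$ is a largest gap and has type $B$, and some $A$ gap has measure at least $2$.} The standard cut $z$ of that $A$ gap is dominant by Case 1. In both branches of $z$ the spare budget is $2$ and $\gamma$ is still a largest gap. By (ii) and Lemma~\ref{lem:swap}, $z\preceq z^*$. So $z^*$ is dominant too.

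\emph{Case 3: $r=2$, $\gamma$ is a largest gap, and all $A$ gaps have measure $1$.} Let $S$ be the multiset of measures of the $B$ gaps. Let $z$ be any cut $\ell=u+v$ with $u\le v$, leading to $S'$. One branch of $z$ has spare budget $0$ and two new $A$ gaps. By Lemma~\ref{lem:zero}, its value for $\ph^+$ is
\[
\E\ph(1+D_u+D_v)\le\ph\bigl(1+\tl(u)+\tl(v)\bigr).
\]
For a standard cut, one of $D_u,D_v$ is constant, so both sides equal $\ph(2\tl(\ell)-1)$. The other branch is a position of the present kind with multiset $S'$. Applying (ii) and this equality repeatedly shows that its value is $G(S',\ph^+)$. In particular, $W(V,\ph;z^*)=G(S,\ph)$.

If a member of $S$ other than the one cut has measure at least $v$, Proposition~\ref{prop:key} gives $z\preceq z^*$. Otherwise $z$ lies in $\gamma$, and $v$ is a largest gap after the cut. If $z$ is nonstandard, then $v\ge2$ and the standard cut of $v$ is dominant in both branches: by (i) where $v$ has type $A$, and by (ii) where it has type $B$. Lemma~\ref{lem:swap} gives \eqref{eq:alt} again, and Lemma~\ref{lem:slide} finishes the proof.
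\end{proof}

Concavity cannot be dropped. On $F_1(4)$ the greedy tree has depth $2$, while the left-to-right order reaches depth $3$ with probability $1/4$.

\section{Randomised learners}\label{sec:random}

\subsection{The minimax values}

\begin{proof}[Proof of Corollary~\ref{cor:games}]
Apply Theorem~\ref{thm:main} with $\ph(d)=\min(T,d)$. Among shattered trees of depth at most $T$, the truncated greedy tree has the largest expected branch length. Fact~\ref{fact:fhmm} gives (b). A complete tree of depth $T$ is shattered exactly when this length is $T$, that is, when $D\ge T$ always. This gives (a). To force these values with the order announced, the adversary contradicts the learner at each open point in (a), and tosses a fair coin there in (b).

For (c) put $q=1+e^\eta>2$. Let $Z(V)$ be the minimum, over trees shattered by $V$, of
\[
\sum_{\text{leaves}}q^{-\text{depth}}=\E(2/q)^{D(\mathcal T)}.
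\]
Theorem~\ref{thm:main} with $\ph(d)=-(2/q)^d$ gives $Z(H)=\E(2/q)^D$.

\emph{Lower bound.} The leaves of the greedy tree correspond to the targets. Draw one with probability $q^{-\text{depth}}/Z(H)$ and present it in the greedy order. A deterministic learner errs on one of the two edges below each internal node, so $\sum_{\text{leaves}}e^{\eta M}q^{-\text{depth}}\ge1$. Hence $\E e^{\eta M}\ge1/Z(H)$. Averaging over the coins of a randomised learner gives the same bound for some target.

\emph{Upper bound.} At an open point $z$ put $\rho_b=Z(V_z^b)/Z(V)$. The definition of $Z$ gives $\rho_b\ge1$ and $\rho_0+\rho_1\ge q$. The learner predicts $1$ with the probability $\pi\in[0,1]$ for which $1+\pi(e^\eta-1)=\min(e^\eta,\rho_0)$. In expectation, the round multiplies $e^{\eta M}$ by $\min(e^\eta,\rho_0)\le\rho_0$ if the label is $0$, and by $q-\min(e^\eta,\rho_0)\le\rho_1$ if it is $1$. Forced labels are predicted correctly. So $e^{\eta M}/Z(V)$ is a supermartingale, and $Z(V)\le1$ gives $\E e^{\eta M}\le1/Z(H)$.
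\end{proof}

\subsection{The law of the greedy branch}

Start from $F_k(x)$. Let $p_i=u_i+v_i$ be the $i$-th cut of the greedy order, and let $O_i$ be the multiset of measures of the other $i-1$ gaps at that step. Write $\chi_p=\E w^{D_p}$, and let $e_h$ be the elementary symmetric polynomial of degree $h$.

\begin{proposition}\label{prop:law}
For $k=1$, $D$ has the law of $D_x$. For $k\ge2$,
\[
\E w^D=\Pr[K_x<k]\,w^{x-1}+\sum_{i=1}^{x-1}(w/2)^i\,\chi_{u_i}\chi_{v_i}\,e_{k-2}(\chi_p:p\in O_i).
\]
\end{proposition}
\begin{proof}
The case $k=1$ is Lemma~\ref{lem:zero}. Let $k\ge2$. By recording which gaps have type $A$, the labellings of the first $n-1$ points correspond bijectively to the subsets of the $n$ gaps whose size has the parity of $k$. All points are open until there are $k$ gaps of type $A$. With probability $\Pr[K_x<k]$ this never happens, and then $D=x-1$.

It happens at step $i$ exactly when the $A$ gaps are then $u_i$, $v_i$ and $k-2$ members of $O_i$. Each such choice has probability $2^{-i}$, and Lemma~\ref{lem:zero} gives the law of the rest of the branch.
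\end{proof}

\subsection{The randomised dimension}

\begin{proof}[Proof of Theorem~\ref{thm:rl}]
By Corollary~\ref{cor:games}(b), we must compute $\E D$. Along the random branch, let $X_n$ be the number of $A$ gaps after the first $n-1$ points of the greedy order, skipped points included. With unconstrained fair labels this count would have the law of $K_n$ and would grow in steps of $0$ or $2$. The branch can be coupled to those labels until the count reaches $k$, and its count then stays at $k$. Hence $\E X_n=g_k(n)$.

Let $\Psi$ be the number of open queries so far plus the sum of $\tl(a)$ over the measures $a$ of the current $A$ gaps. It starts at $\kappa\tl(x)$ and ends at $D$. At step $i$, equality in \eqref{eq:cut} gives the following.
\begin{itemize}[leftmargin=*]
\item A cut of an $A$ gap changes $\Psi$ by $0$ on average and does not change $X$.
\item An open cut of a $B$ gap raises $\Psi$ by $\tl(p_i)$ on average and $X$ by $1$ on average.
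\item A skipped point changes neither.
\end{itemize}
Therefore
\[
\E D-\kappa\tl(x)=\sum_{i=1}^{x-1}\tl(p_i)\bigl(g_k(i+1)-g_k(i)\bigr)
=\int_0^\infty\bigl(g_k(c_x(\theta)+1)-g_k(1)\bigr)\,d\theta .
\]
We have $g_k(1)=\kappa$. By Lemma~\ref{lem:levels}, the integral over $[t,t+1)$ is $g_k(x/2^t)-\kappa$ for $t\le\lambda(x)$, and is $0$ for larger $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
Put $k=2j$, $y_t=x/2^t$ and $L=\lambda(x)$. With $s=\lambda(x/k)$,
\[
\sum_{t\ge0}\min(k,y_t/2)=ks+x/2^s=2j\,\tl(x/j).
\]
The terms with $t\ge L$ sum to $y_L$, while $g_k(y_L)=y_L-1$. Theorem~\ref{thm:rl} therefore gives
\[
2\varepsilon=\sum_{t<L}h(y_t),\qquad h(y)=\min(k,y/2)-g_k(y).
\]

\emph{Bounding $h$.} For $y\ge2$, round $y$ at random to an adjacent integer $\nu$ with mean $y$, and let $K=K_\nu$. Then $\E K=y/2$. So $h(y)=\E(K-k)_+$ for $y\le2k$, and $h(y)=\E(k-K)_+$ for $y\ge2k$. In particular $h\ge0$, and $h(y)=0$ for $y\le k$.

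We may realise $K$ as $\mathrm{Bin}(\nu-1,\frac12)$ rounded up to an even number. Hoeffding's inequality then gives $\Pr[|K-y/2|\ge w]=O(e^{-w^2/y})$ for $w\ge0$. Integrating this tail,
\[
h(y)=O\bigl(\sqrt y\,e^{-(k-y/2)^2/y}\bigr).
\]
The terms with $y_t>4k$ are $O(\sqrt{y_t}\,e^{-y_t/16})$, so their sum is exponentially small in $k$. At most two $y_t$ lie in $(k,4k]$. Each contributes $O(\sqrt k)$, and contributes an exponentially small amount if $y_t/(2k)$ is bounded away from $1$. If $x/j\ge4$ is a power of two, one $y_t$ equals $2k$. The central limit theorem and the tail bound then give $h(2k)\sim\sqrt{j/(2\pi)}$. This proves the three estimates.

\emph{Comparison with $\Ldim$.} By Fact~\ref{fact:dr}, $2j\,\tl(Q_{2j}(d)/j)=d+j+\frac12$ for $d\ge3j$. So for $m\ge4j$,
\[
\Ldim(U_j(m))=\bigl\lfloor2j\,\tl(x/j)-j-\tfrac12\bigr\rfloor,
\]
which gives the last claim.
\end{proof}

\section{Deterministic learners on random streams}\label{sec:det}

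\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Let $\ell=m+1$ and $H=\Int_m$. Then $|H|=1+\binom\ell2$ lies between $\ell^2/4$ and $\ell^2/2$. Given the past and the current point, the target is uniform on the version space $V$. If $n_-$ members of $V$ contradict a prediction and $n_+$ agree with it, call $(n_--n_+)_+/|V|$ its \emph{excess}. The expected number of mistakes of a learner is that of the majority vote plus its expected total excess.

\emph{The natural learner.} It has no excess after the first positive example. Fix the order, and let $V_i$ be the version space before round $i$ when all earlier labels are $0$. It is reached with probability $|V_i|/|H|$. If the $i$-th point cuts $p=u+v$, exactly $uv$ members of $V_i$ contain it. The round thus contributes $(2uv-|V_i|)_+/|H|$.

Since $|V_i|\ge1+\binom p2$, we have $2uv-|V_i|\le p/2\le\sqrt{|V_i|}$. A positive contribution also implies $|V_{i+1}|<|V_i|/2$. The expected total excess is therefore at most
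\[
\frac{1}{(1-2^{-1/2})\sqrt{|H|}}<\frac7\ell .
\]

\emph{A worst-case optimal learner.} Fact~\ref{fact:dr} gives $\Ldim(H)\le2s+b-2$. Suppose the first point $u$ lies in $[2^s,2^s+a/4]$, and let $v=\ell-u\ge(b-1)2^s$. After the label $1$, Lemma~\ref{lem:zero} lets the adversary force $\lambda(u)+\lambda(v)\ge2s+b-2$ further mistakes. The learner must therefore predict $1$ at $u$.

There are at least $a/4$ such points, and each has $v-u\ge a/2$. As $a^2\ge8\ell$,
\[
|H|-2uv=1+\tfrac12\bigl((v-u)^2-\ell\bigr)\ge a^2/16 .
\]
The expected excess of the first round alone is thus at least
\[
\frac a{4\ell}\cdot\frac{a^2}{16}\cdot\frac2{\ell^2}=\frac{a^3}{32\ell^3}>\frac7\ell .
\]
Finally, each $s$ contributes $2^s$ sizes of the form \eqref{eq:bad}, of which $O(2^{2s/3})$ have $a<7\ell^{2/3}$.
\end{proof}

\section{Checks against known values}\label{sec:checks}

The following checks were made by hand. The proofs do not depend on them.
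\begin{itemize}[leftmargin=*]
\item For $k=2$ we have $\frac12g_2(n)=1-2^{1-n}$. Theorem~\ref{thm:rl} gives $\RL(\Int_5)=\frac{31}{32}+\frac34+\frac14=\frac{63}{32}$ and $\RL(\Int_6)=\frac{63}{64}+\frac{13}{16}+\frac38=\frac{139}{64}$, as computed in \cite{DR}.
\item The class $F_3(5)$ contains all labellings of four points but one. Every maximal shattered tree has expected branch length $31/8$, as Theorem~\ref{thm:rl} requires.
\item For $k=4$, the lowest power of $w$ in Proposition~\ref{prop:law} is $9$ at $x=17$ and $10$ at $x=18$. This agrees with $Q_4(10)=18$.
\end{itemize}

\section{Conclusion}\label{sec:end}

For sequences with a bounded number of switches, the adversary does not have to choose between a long shortest branch and a long average branch. The greedy order maximises both, and with them the mean of every nondecreasing concave function of the branch length. This determines how much randomisation can improve the bounds of \cite{DR}, for every size, switch budget and horizon. For a single interval, worst-case optimality also has an unavoidable average-case cost at almost every size where the natural learner lacks it.

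\subsection{Limitations and open problems}\label{sec:open}

The results concern noiseless labels on a path, and the proofs have not been machine-checked. Theorem~\ref{thm:avg} gives a strict separation, but its size is at most a small constant and it applies only to large $m$.
\begin{enumerate}[label=(\arabic*)]
\item For which trees do the labellings with at most $k$ cut edges have a single hardest order?
\item Does Theorem~\ref{thm:main} have an analogue when a fixed number of labels may be wrong?
\item What is the least expected number of mistakes on a random stream among worst-case optimal learners for $U_j(m)$?
\end{enumerate}

\end{document}
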